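\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\graph}{\operatorname{gph}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\POP}{\mathsf P_p}
\newcommand{\val}{\mathsf{val}}
\newcommand{\FReg}{\mathsf R}
\newcommand{\Argmin}{\mathsf{Argmin}}
\newcommand{\ball}[2]{\mathrm B[#1;#2]}
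\newcommand{\dist}[2]{\operatorname{dist}(#1;#2)}
\newcommand{\exc}[2]{\operatorname{exc}(#1;#2)}
\newcommand{\incr}[2]{\operatorname{inc}(#1;#2)}
\newcommand{\Ncone}[2]{\mathrm N(#1;#2)}

\begin{document}

\title[Optimal values under set-valued inclusion constraints]
{An Elementary Proof of the Lipschitz Continuity of Optimal Values
under Set-Valued Inclusion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uderzo proved that the optimal value function of a convex parametric problem,
constrained by a set-valued inclusion with a global metric increase property,
is either identically $-\infty$ or everywhere finite and locally Lipschitz.
His proof rests on a global implicit function theorem and, through it, on
Michael's selection theorem. In this note the result is proved from the
definitions, by means of one Cauchy sequence and one three-point inequality
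for convex functions. No selection is constructed. Only the space of the
unknowns has to be complete, and this requirement cannot be removed. The exact
subgradient formula for the optimal value function and the existence of a
penalty function are then derived, each with one hypothesis fewer than in
Uderzo's paper.
\end{abstract}

\keywords{Set-valued inclusion, metric $C$-increase, $C$-concavity, optimal
value function, Lipschitz continuity, exact penalty}
\subjclass[2020]{90C31, 90C25, 90C48}

\maketitle

\section{Introduction}

This note is concerned with the way the optimal value of a convex problem
depends on a parameter, when the constraint requires a whole set to lie in a
cone. Constraints of set-containment type go back to Soyster \cite{Soys73}.
They arise in robust optimization, where a cone constraint has to hold for all
realizations of uncertain data (see \cite{BenNem98}).

The problems under study are
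$$
  (\POP)\qquad\qquad \min_{x\in\X}\ \varphi(p,x)
  \quad\hbox{subject to}\quad F(p,x)\subseteq C,
$$
with data $\varphi:\Pb\times\X\to\R$, $F:\Pb\times\X\rightrightarrows\Y$ and
$C\subseteq\Y$. Their feasible regions and optimal values are
$$
  \FReg(p)=\{x\in\X\mid F(p,x)\subseteq C\},\qquad
  \val(p)=\inf_{x\in\FReg(p)}\varphi(p,x),
$$
and $\Argmin(p)$ is the set of points at which the infimum is attained.

The metric $C$-increase property was introduced in \cite{Uder19} as a source of
solvability and error bounds for such inclusions, and calmness properties of
$\val$ were studied in \cite{Uder21}. By combining metric increase with
convexity, Uderzo \cite[Theorem 3.2]{Uder24b} showed that $\val$ is either
identically $-\infty$ or finite and locally Lipschitz on all of $\Pb$.
Lipschitz continuity results for other constraint formats can be found in
\cite{ArMoZh22,LoMoNaWh25}.

The only proof of Uderzo's theorem known to us runs as follows. Identities for
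the excess of an enlarged set \cite{Uder19} lead to a Caristi-type condition,
which the Bishop--Phelps/Ekeland principle turns into an error bound
\cite[Proposition 3.1]{Uder24a}. The mapping $\FReg$ is then shown to be lower
semicontinuous with closed convex values. Since metric spaces are paracompact,
Michael's theorem \cite{Mich56} provides a continuous selection of $\FReg$
\cite[Theorem 3.4]{Uder24a}. This selection bounds $\val$ from above, and two
results on convex functions from \cite{Zali02} give the alternative and the
Lipschitz property.

The proof given here covers the full statement and invokes none of these
results. Its main saving is that the selection is dispensed with. To bound
$\val$ from above near $\bar p$, one needs a feasible point near a fixed
$\bar x\in\FReg(\bar p)$ for each nearby parameter, and the points belonging to
different parameters need not be related in any way. The discarded step is a
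substantial one: even under the hypotheses of the theorem, the existence of a
continuous selection contains the Bartle--Graves theorem (Example
\ref{ex:two}(a)). The second saving is that a single inequality (Lemma
\ref{lem:chord}) serves three purposes. It converts metric increase into
descent, it excludes the value $-\infty$, and it gives the Lipschitz estimate.
Apart from this inequality, the only real ingredient is one Cauchy sequence,
and some use of completeness is unavoidable (Example \ref{ex:two}(b)).

The contribution lies in this shorter route, whose ingredients have known
origins. Lemma \ref{lem:chord} is the textbook comparison of slopes of a convex
function, and its use for the distance to a cone corresponds to
\cite[Lemma 2.1]{Uder19}. The error bound in Proposition \ref{pro:erbo}, and
the idea of proving it by descent of the excess, are Uderzo's
\cite{Uder19,Uder24a}. The sequence used there is a proximal form of the
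argument behind Ekeland's principle \cite{Ekel74}, reduced to the nonstrict
inequality that is needed. The location of feasible points near $\bar x$ occurs
within the proof of \cite[Theorem 3.4]{Uder24a}, and the passage from there to
an upper bound on $\val$ is the easy half of Berge's theorem \cite{Berg63}.

The note is organized as follows. Section \ref{Sect:2} contains the definitions
and proves the inequality and the error bound. Section \ref{Sect:3} proves the
Lipschitz theorem and then the subgradient formula of
\cite[Theorem 3.6]{Uder24b}, without its subtransversality hypothesis. Section
\ref{Sect:4} draws the consequences for calmness and penalization.

The notation follows \cite{Uder24b}. For subsets $S$, $A$ of a normed space,
$\dist{y}{S}$ is the distance from $y$ to $S$, with
$\dist{y}{\varnothing}=+\infty$, and
$$
  \ball{S}{r}=\{y\mid\dist{y}{S}\le r\},\qquad
  \exc{A}{S}=\sup_{a\in A}\dist{a}{S},\qquad
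  \cone S=\bigcup_{t\ge0}tS.
$$
In particular, $\ball{y}{r}$ is a closed ball. The graph of $\FReg$ is denoted
by $\graph\FReg$. Lower and upper semicontinuous are abbreviated to l.s.c.\ and
u.s.c.

The standing assumptions are:
\begin{itemize}
\item[($\mathsf a_1$)] $\X$ is a real Banach space, and $\Pb$, $\Y$ are real
normed spaces;
\item[($\mathsf a_2$)] $C$ is a nonempty closed convex cone, and $F$ has
nonempty values.
\end{itemize}
In \cite{Uder24b} it is also assumed that $\Pb$ and $\Y$ are complete, that $C$
is nontrivial and that $F$ has closed values. None of this will be used.

\section{Preliminaries}\label{Sect:2}

\subsection{An inequality for convex functions}

A function $\psi$ with values in $\R\cup\{-\infty\}$ is called convex if
$\psi(tz_1+(1-t)z_2)\le t\psi(z_1)+(1-t)\psi(z_2)$ for all $z_1,z_2$ and all
$t\in(0,1)$.

\begin{lemma}\label{lem:chord}
Let $\psi$ be a convex function from a normed space into $\R\cup\{-\infty\}$.
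Suppose that $\psi(y)$ is finite and that $\psi\le M$ on $\ball{y}{s}$, where
$M\in\R$ and $s>0$. Then, for every $z$ in the space,
$$
  \psi(z)\ge\psi(y)-\frac{M-\psi(y)}{s}\,\|z-y\|.
$$
\end{lemma}

\begin{proof}
For $z\ne y$, put $t=\|z-y\|/s$ and $w=y+(y-z)/t$. Then $w\in\ball{y}{s}$ and
$(1+t)y=z+tw$. Hence $(1+t)\psi(y)\le\psi(z)+tM$, which is the assertion.
\end{proof}

\subsection{$C$-increasing mappings}

Let $G$ be a set-valued mapping from a normed space into $\Y$. It is
\emph{l.s.c.} if $\{x\mid G(x)\cap O\ne\varnothing\}$ is open for every open
$O\subseteq\Y$. It is \emph{Hausdorff $C$-u.s.c.} if, for every $x$ and every
$\epsilon>0$, one has $G(x')\subseteq\ball{G(x)+C}{\epsilon}$ for all $x'$ near
$x$. A set $S\subseteq\Y$ is \emph{$C$-bounded} if $S\setminus C$ is bounded,
in which case $\exc{S}{C}<+\infty$.

\begin{definition}[\cite{Uder24a,Uder24b}]
The mapping $G$ is \emph{metrically $C$-increasing} at $x$ with rate $\alpha>1$
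if for every sufficiently small $r>0$ there is $u\in\ball{x}{r}$ such that
\begin{equation}\label{eq:incr}
  \ball{G(u)}{\alpha r}\subseteq\ball{G(x)+C}{r}.
\end{equation}
The supremum of these rates is denoted by $\incr{G}{x}$, with $\incr{G}{x}=1$
if there are none.
\end{definition}

With the constraint of $(\POP)$ one associates
$$
  \alpha_F=\inf\{\incr{F(p,\cdot)}{x}\mid (p,x)\notin\graph\FReg\},
  \qquad \nu(p,x)=\exc{F(p,x)}{C},
$$
where $\inf\varnothing=+\infty$. The function $\nu$ takes values in
$[0,+\infty]$ and, as $C$ is closed, it vanishes exactly on $\graph\FReg$. The
function $\dist{\cdot}{C}$ is convex and $1$-Lipschitz, and it does not
increase when an element of $C$ is added to its argument. The last two
properties give
\begin{equation}\label{eq:enl}
  \dist{w}{C}\le\nu(p,x)+r,\qquad\forall w\in\ball{F(p,x)+C}{r}.
\end{equation}

\begin{proposition}[Error bound]\label{pro:erbo}
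Let $0<\kappa<\alpha_F-1$ and let $p\in\Pb$ be such that $F(p,\cdot)$ is
l.s.c. Then
\begin{equation}\label{eq:erbo}
  \kappa\dist{x_0}{\FReg(p)}\le\nu(p,x_0),\qquad\forall x_0\in\X.
\end{equation}
In particular, $\FReg(p)\ne\varnothing$ if $\nu(p,\cdot)$ is finite somewhere.
\end{proposition}

\begin{proof}
Write $g=\nu(p,\cdot)$ and $d=\dist{\cdot}{C}$. The function $g$ is l.s.c.,
because $g(x)>t$ means that $F(p,x)$ meets the open set $\{d>t\}$.

We may assume $g(x_0)<+\infty$. Fix $\epsilon>0$. Since $g\ge0$, one can choose
$x_1,x_2,\dots$ successively as approximate minimizers, so that
\begin{equation}\label{eq:prox}
  g(x_n)+\kappa\|x_n-x_{n-1}\|\le g(u)+\kappa\|u-x_{n-1}\|+2^{-n}\epsilon,
  \qquad\forall u\in\X.
\end{equation}
All the values $g(x_n)$ are finite. Taking $u=x_{n-1}$ and summing over $n$
gives $\kappa\sum_n\|x_n-x_{n-1}\|\le g(x_0)+\epsilon$. So $(x_n)$ converges to
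a point $z$ with $\kappa\|z-x_0\|\le g(x_0)+\epsilon$. Letting $n\to\infty$ in
\eqref{eq:prox} with $u$ fixed gives
\begin{equation}\label{eq:stat}
  g(z)\le g(u)+\kappa\|u-z\|,\qquad\forall u\in\X,
\end{equation}
and in particular $g(z)<+\infty$. As $\epsilon$ is arbitrary, it remains to
show that $g(z)=0$.

Suppose $g(z)>0$. By the choice of $\kappa$, there are $\alpha>1+\kappa$,
$r\in(0,g(z)/\kappa)$ and $u\in\ball{z}{r}$ such that
$\ball{F(p,u)}{\alpha r}\subseteq\ball{F(p,z)+C}{r}$. Let $y\in F(p,u)$. By
\eqref{eq:enl}, $d\le g(z)+r$ on $\ball{y}{\alpha r}$, so Lemma
\ref{lem:chord} yields
$$
  d(y)\le\frac{g(z)+r-d(y)}{\alpha r}\,\|c-y\|,\qquad\forall c\in C.
$$
Since $\inf_{c\in C}\|c-y\|=d(y)$, either $d(y)=0$ or the fraction is at least
$1$. Taking the supremum over $y\in F(p,u)$, we obtain
$$
  g(u)\le\max\{0,\ g(z)-(\alpha-1)r\}<g(z)-\kappa r,
$$
which contradicts \eqref{eq:stat}.
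\end{proof}

\subsection{$C$-concave mappings}\label{Sect:conc}

The mapping $F$ is \emph{$C$-concave} if
$$
  F(tz_1+(1-t)z_2)\subseteq tF(z_1)+(1-t)F(z_2)+C
$$
for all $z_1,z_2\in\Pb\times\X$ and $t\in[0,1]$. When $F(z_1)$ and $F(z_2)$ lie
in $C$, so does the right-hand side. Thus $C$-concavity of $F$ makes
$\graph\FReg$ convex, and it will be used only through this consequence.

\section{Stability and sensitivity of the optimal value}\label{Sect:3}

The following statement is \cite[Theorem 3.2]{Uder24b}.

\begin{theorem}[Lipschitz continuity of $\val$]\label{thm:main}
Let the data of $(\POP)$ satisfy the following conditions:
\begin{itemize}
\item[(i)] $\varphi$ is convex and continuous;
\item[(ii)] for every $p\in\Pb$, some value $F(p,\hat x_p)$ is $C$-bounded;
\item[(iii)] for every $p\in\Pb$, the mapping $F(p,\cdot)$ is l.s.c.;
\item[(iv)] $F$ is $C$-concave;
\item[(v)] for every $x\in\X$, the mapping $F(\cdot,x)$ is Hausdorff
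$C$-u.s.c.;
\item[(vi)] $\alpha_F>1$.
\end{itemize}
Then either $\val\equiv-\infty$, or $\val$ is finite on $\Pb$ and Lipschitz on
a neighbourhood of each point.
\end{theorem}

\begin{proof}
Fix $\kappa\in(0,\alpha_F-1)$.

\emph{Step 1: $\val<+\infty$ and $\val$ is convex.} By (ii), (iii) and
Proposition \ref{pro:erbo}, every $\FReg(p)$ is nonempty, so $\val<+\infty$.
Since $\graph\FReg$ and $\varphi$ are convex, for $x_i\in\FReg(p_i)$ and
$t\in(0,1)$ we have
$$
  \val(tp_1+(1-t)p_2)\le t\varphi(p_1,x_1)+(1-t)\varphi(p_2,x_2).
$$
Convexity follows on taking the infimum over $x_1$ and $x_2$.

\emph{Step 2: $\val$ is bounded above near any $\bar p\in\Pb$.} Pick
$\bar x\in\FReg(\bar p)$. By continuity there are $M\in\R$ and $\eta>0$ such
that $\varphi\le M$ on $\ball{\bar p}{\eta}\times\ball{\bar x}{\eta}$. As
$\nu(\bar p,\bar x)=0$, by (v) and \eqref{eq:enl} there is $\rho\in(0,\eta/2]$
such that $\nu(p,\bar x)<\kappa\eta$ for all $p\in\ball{\bar p}{2\rho}$. For
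these $p$, the set $\FReg(p)$ meets $\ball{\bar x}{\eta}$ by \eqref{eq:erbo}.
Hence $\val\le M$ on $\ball{\bar p}{2\rho}$.

\emph{Step 3: conclusion.} Unless $\val\equiv-\infty$, there is a point
$\bar p$ at which $\val$ is finite. Take $M$ and $\rho$ from Step 2 and put
$\ell=(M-\val(\bar p))/\rho$. Lemma \ref{lem:chord} on $\ball{\bar p}{\rho}$
gives
\begin{equation}\label{eq:calm}
  \val(p)\ge\val(\bar p)-\ell\|p-\bar p\|,\qquad\forall p\in\Pb.
\end{equation}
Thus $\val$ is finite everywhere, and $\bar p$ may be any point of $\Pb$. If
$q\in\ball{\bar p}{\rho}$, then $M-\val(q)\le2\ell\rho$ by \eqref{eq:calm}, so
Lemma \ref{lem:chord} on $\ball{q}{\rho}$ gives
$$
  \val(p)\ge\val(q)-2\ell\|p-q\|,\qquad\forall p\in\Pb.
$$
Exchanging $p$ and $q$ in $\ball{\bar p}{\rho}$ shows that $\val$ is
$2\ell$-Lipschitz on this ball.
\end{proof}

\begin{remark}
Hypothesis (v) can be weakened to the requirement that $\nu(p,x_0)\to0$ as
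$p\to p_0$ for a single pair $(p_0,x_0)\in\graph\FReg$. Step 2 then gives
$\val\le M$ on some ball $\ball{p_0}{s}$. For any $\bar p$ and $\|h\|\le s/2$,
convexity yields
$$
  \val(\bar p+h)\le\tfrac12\val(p_0+2h)+\tfrac12\val(2\bar p-p_0)
  \le\tfrac12M+\tfrac12\val(2\bar p-p_0).
$$
So $\val$ is bounded above near $\bar p$, and Step 3 applies unchanged.
\end{remark}

The next example shows how much is contained in the selection step that has
been removed, and why the completeness argument has to stay.

\begin{example}\label{ex:two}
Let $\Y=\R$, $C=[0,+\infty)$ and $F(p,x)=\{-f(p,x)\}$, where $f\ge0$ is convex
and continuous. Then $\nu=f$, conditions (ii)--(v) hold, and inclusion
\eqref{eq:incr} for $F(p,\cdot)$ reads
$$
  f(p,u)\le f(p,x)-(\alpha-1)r.
$$

(a) Let $\Pb$ be the quotient of $\X$ by a closed subspace, with quotient map
$Q$, and let $f(p,x)=\|Qx-p\|$. Given $0<r\le f(p,x)$, choose $h\in\X$ with
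$Qh=(p-Qx)/f(p,x)$ and $\|h\|\le2$. The point $u=x+rh/2$ lies in $\ball{x}{r}$
and satisfies $f(p,u)=f(p,x)-r/2$. Hence $\alpha_F\ge3/2$. Here
$\FReg(p)=Q^{-1}(p)$, so a continuous selection of $\FReg$ is a continuous
right inverse of an arbitrary quotient map. Its existence is the
Bartle--Graves theorem \cite{BarGra52}.

(b) Suppose, contrary to ($\mathsf a_1$), that $\X$ is an incomplete normed
space. Let $a$ be a point of its completion outside $\X$, and take $\Pb=\R$,
$\varphi=0$ and $f(p,x)=\|x-pa\|$. Given $0<r\le f(p,x)$, move from $x$ a
distance $3r/4$ towards $pa$, and choose $u\in\X$ within $r/4$ of the point
reached. Then $u\in\ball{x}{r}$ and $f(p,u)\le f(p,x)-r/2$, so (i)--(vi) hold.
However, $\val(0)=0$ and $\val(p)=+\infty$ for $p\ne0$. Thus Theorem
\ref{thm:main} fails for every incomplete $\X$.
\end{example}

We turn to sensitivity. For a function $\psi$ on a normed space, finite at
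$\bar z$, the subdifferential $\partial\psi(\bar z)$ consists of the continuous
linear functionals $z^*$ with
$\langle z^*,z-\bar z\rangle\le\psi(z)-\psi(\bar z)$ for all $z$. The indicator
function $\iota_\Omega$ of a convex set $\Omega$ equals $0$ on $\Omega$ and
$+\infty$ elsewhere, and $\Ncone{\Omega}{\bar z}=\partial\iota_\Omega(\bar z)$
is the normal cone at $\bar z\in\Omega$. The one outside result needed from now
on is the Moreau--Rockafellar sum rule (see \cite[Section 2.8]{Zali02}): if
$\psi$ is real-valued, convex and continuous, $\Omega$ is convex and
$\bar z\in\Omega$, then
\begin{equation}\label{eq:sum}
  \partial(\psi+\iota_\Omega)(\bar z)
  =\partial\psi(\bar z)+\Ncone{\Omega}{\bar z}.
\end{equation}

The formula below is proved in \cite[Theorem 3.6]{Uder24b} under the additional
hypothesis that $\epi\varphi$ and $\graph\FReg\times\R$ are subtransversal at
$(\bar p,\bar x,\varphi(\bar p,\bar x))$. That hypothesis is not needed if one
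applies \eqref{eq:sum}, as is done for general convex constraint mappings in
\cite{AnYen15} and \cite[Section 7]{MoNaReTr16}.

\begin{theorem}[Subgradients of $\val$]\label{thm:subd}
Under the hypotheses of Theorem \ref{thm:main}, let $\bar p\in\Pb$ and
$\bar x\in\Argmin(\bar p)$. Then
$$
  \partial\val(\bar p)=\{p^*+q^*\mid (p^*,x^*)\in\partial\varphi(\bar p,\bar x),
  \ (q^*,-x^*)\in\cone\partial\nu(\bar p,\bar x)\}.
$$
\end{theorem}

\begin{proof}
Put $\Omega=\graph\FReg$ and $\bar z=(\bar p,\bar x)$. Since
$\val(\bar p)=\varphi(\bar z)$, the relation $v^*\in\partial\val(\bar p)$ means
that
$$
  \langle v^*,p-\bar p\rangle\le\varphi(p,x)-\varphi(\bar z),
  \qquad\forall(p,x)\in\Omega.
$$
By \eqref{eq:sum}, this is equivalent to
$(v^*,\nullv)\in\partial\varphi(\bar z)+\Ncone{\Omega}{\bar z}$. It therefore
suffices to prove that $\Ncone{\Omega}{\bar z}=\cone\partial\nu(\bar z)$.

The inclusion $\supseteq$ holds because $\nu$ vanishes on $\Omega$. Conversely,
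let $(q^*,-x^*)\in\Ncone{\Omega}{\bar z}$. For all $(p,x)\in\Pb\times\X$ and
$x'\in\FReg(p)$,
$$
  \langle q^*,p-\bar p\rangle-\langle x^*,x-\bar x\rangle
  \le\langle x^*,x'-x\rangle\le\|x^*\|\,\|x'-x\|.
$$
Fix $\kappa\in(0,\alpha_F-1)$ and $\lambda>\|x^*\|/\kappa$. Taking the infimum
over the nonempty set $\FReg(p)$ and using \eqref{eq:erbo}, we see that the
left-hand side is at most $\lambda\nu(p,x)$. Hence
$(q^*,-x^*)\in\lambda\,\partial\nu(\bar z)$.
\end{proof}

\section{Calmness and penalization}\label{Sect:4}

The estimates above give global forms of \cite[Corollaries 4.2 and
4.6]{Uder24b}. The second of those results assumes a further error bound, with
respect to the parameter. This assumption can be omitted, since
\eqref{eq:erbo} already allows the classical passage from an error bound to an
exact penalty (for set-valued inclusions, compare \cite[Section 5]{Uder19}).

\begin{corollary}
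Under the hypotheses of Theorem \ref{thm:main}, let $\bar p\in\Pb$ and
$\bar x\in\Argmin(\bar p)$. Then there are $\ell,\lambda_*\ge0$ such that:
\begin{itemize}
\item[(i)] $\varphi(p,x)\ge\varphi(\bar p,\bar x)-\ell\|p-\bar p\|$ for all
$(p,x)\in\graph\FReg$;
\item[(ii)] for every $\lambda>\lambda_*$, the point $\bar x$ minimizes
$\varphi(\bar p,\cdot)+\lambda\nu(\bar p,\cdot)$ over $\X$.
\end{itemize}
\end{corollary}

\begin{proof}
Assertion (i) follows from \eqref{eq:calm}, because $\varphi(p,x)\ge\val(p)$ on
$\graph\FReg$ and $\val(\bar p)=\varphi(\bar p,\bar x)$.

For (ii), note that $\bar x$ minimizes
$\varphi(\bar p,\cdot)+\iota_{\FReg(\bar p)}$. By \eqref{eq:sum}, the function
$\varphi(\bar p,\cdot)$ has a subgradient $x^*$ at $\bar x$ such that
$\langle x^*,x'-\bar x\rangle\ge0$ for all $x'\in\FReg(\bar p)$. Consequently,
for every $x\in\X$,
$$
  \varphi(\bar p,x)-\varphi(\bar p,\bar x)\ge\langle x^*,x-\bar x\rangle
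  \ge\sup_{x'\in\FReg(\bar p)}\langle x^*,x-x'\rangle
  \ge-\|x^*\|\dist{x}{\FReg(\bar p)}.
$$
By \eqref{eq:erbo}, one can take $\lambda_*=\|x^*\|/\kappa$ with any
$\kappa\in(0,\alpha_F-1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AnYen15} D.T.V. An and N.D. Yen, Differential stability of convex
optimization problems under inclusion constraints, Appl. Anal. 94 (2015),
108--128.

\bibitem{ArMoZh22} A.V. Arutyunov, B.S. Mordukhovich and S.E. Zhukovskiy,
Coincidence points of parameterized generalized equations with applications to
optimal value functions, arXiv:2203.11435 (2022).

\bibitem{BarGra52} R.G. Bartle and L.M. Graves, Mappings between function
spaces, Trans. Amer. Math. Soc. 72 (1952), 400--413.

\bibitem{BenNem98} A. Ben-Tal and A. Nemirovski, Robust convex optimization,
Math. Oper. Res. 23 (1998), 769--805.

\bibitem{Berg63} C. Berge, Topological Spaces, Oliver and Boyd, Edinburgh,
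1963.

\bibitem{Ekel74} I. Ekeland, On the variational principle, J. Math. Anal.
Appl. 47 (1974), 324--353.

\bibitem{LoMoNaWh25} V.S.T. Long, B.S. Mordukhovich, N.M. Nam and L. White,
Qualitative and generalized differentiation properties of optimal value
functions with applications to duality, arXiv:2507.07377 (2025).

\bibitem{Mich56} E. Michael, Continuous selections. I, Ann. of Math. 63
(1956), 361--382.

\bibitem{MoNaReTr16} B.S. Mordukhovich, N.M. Nam, R.B. Rector and T. Tran,
Variational geometric approach to generalized differential and Fenchel
conjugate calculi in convex analysis, arXiv:1606.08749 (2016).

\bibitem{Soys73} A.L. Soyster, Convex programming with set-inclusive
constraints and applications to inexact linear programming, Oper. Res. 21
(1973), 1154--1157.

\bibitem{Uder19} A. Uderzo, On some generalized equations with metrically
$C$-increasing mappings: solvability and error bounds with applications to
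optimization, Optimization 68 (2019), 227--253; arXiv:1804.09577.

\bibitem{Uder21} A. Uderzo, On the quantitative solution stability of
parameterized set-valued inclusions, Set-Valued Var. Anal. 29 (2021),
425--451.

\bibitem{Uder24a} A. Uderzo, On some global implicit function theorems for
set-valued inclusions with applications to parametric vector optimization,
arXiv:2405.01123 (2024).

\bibitem{Uder24b} A. Uderzo, Marginal analysis of convex optimization problems
with set-valued inclusion constraints, arXiv:2412.04155 (2024). Statement
numbers and comparisons refer to the arXiv version.

\bibitem{Zali02} C. Z\u{a}linescu, Convex Analysis in General Vector Spaces,
World Scientific, River Edge, NJ, 2002.

\end{thebibliography}

\end{document}
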